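\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}
\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SC}{\operatorname{SC}}
\newcommand{\MC}{\operatorname{MC}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\F}{\mathcal F}
\newcommand{\Src}{\mathcal S}
\newcommand{\Mech}[1]{\textnormal{\textsc{#1}}}

\title{\bf Truthful $k$-Facility Location with Candidate Locations:\\
A Subexponential Deterministic Ratio for Singleton Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider placing $k$ facilities at distinct candidate locations of a known metric space, for agents with private positions and public approval preferences. For two facilities, letting fixed agents choose in turn is optimal among deterministic strategyproof mechanisms on general metric spaces. For $k$ facilities, this approach has approximation ratio at least $2^k-1$, as does every non-bossy deterministic strategyproof mechanism. We show that exponential loss is avoidable. When each agent approves one facility, a deterministic strategyproof mechanism that withholds free locations achieves ratio $2^{O(k^{16/17})}$ for the max cost. For the social cost, we obtain the same bound on the line, and the same bound times the number of agents on general metric spaces. With one agent per facility, this gives a subexponential deterministic truthful mechanism for minimum-cost metric matching with reported positions. The improvement is asymptotic, and we make no claim of computational efficiency.
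\end{abstract}

\section{Introduction}

In truthful facility location, a planner places facilities on the basis of positions reported by self-interested agents. She wants a nearly optimal solution, and she cannot use payments to discourage lying~\cite{PT}.

Kanellopoulos and Voudouris~\cite{KV} studied two different facilities that must occupy distinct candidate locations of a metric space. They showed that the best deterministic ratio for the max cost is $5$, attained by letting fixed agents choose in turn. They also introduced a \emph{guarded} mechanism, which hides some free locations from the second agent. Guarding improves their randomized guarantee, but their lower bound shows that it cannot improve the deterministic one.

We ask whether this remains true with more facilities: \emph{can withholding free locations ever help a deterministic mechanism?} With $k$ facilities, choosing in turn can start a cascade. Each agent takes the location that the next one needs, the displacement doubles at every step, and the ratio reaches $2^k-1$.

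\subsection{Our Contribution}

We show that withholding brings the ratio from exponential to subexponential; see Table~\ref{tab}. All our mechanisms are deterministic and strategyproof, and all bounds hold for any number of candidate locations.

\begin{itemize}
\item \textbf{Assignment instances.} Here, agents and facilities correspond one to one, so the problem is metric matching. We achieve ratio $2^{O(k^{16/17})}$ for both objectives on every metric space (Theorem~\ref{thm:main}). We know of no earlier deterministic strategyproof mechanism with a subexponential ratio. Non-bossy mechanisms cannot beat $2^k-1$ (Theorem~\ref{thm:nonbossy}).
\item \textbf{Several agents per facility.} If each of the $n$ agents approves one facility, the same bound holds for the max cost, and for the social cost on the line. On general metric spaces, the social cost bound gains a factor $n$, which is unavoidable even for two facilities~\cite{KV}. Overlapping approvals cost an additional factor of at most $2^{k/2}$.
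\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llcc@{}}
\toprule
Instances & Metric space & Max cost & Social cost\\
\midrule
Assignment & General & $2^{O(k^{16/17})}$ & $2^{O(k^{16/17})}$\\
Singleton & Line & $2^{O(k^{16/17})}$ & $2^{O(k^{16/17})}$\\
Singleton & General & $2^{O(k^{16/17})}$ & $n\,2^{O(k^{16/17})}$\\
Arbitrary approvals & General & $2^{k/2+O(k^{16/17})}$ & $n\,2^{k/2+O(k^{16/17})}$\\
\bottomrule
\end{tabular}
\caption{Our upper bounds for deterministic strategyproof mechanisms.}
\label{tab}
\end{table}

The mechanism serves agents in rounds of size $b$. Serial dictatorship can push a cascade through $b$ distance scales per round; we allow only $O(b^{4/5})$. Around the places where earlier errors have accumulated, each agent is offered one private location and nothing else up to a personal radius, her \emph{gate}. Only an agent just inside her gate is tempted to move outwards. We compute the gates from the reports of the other agents so that each scale contains at most one such agent, and we offer her only unclaimed locations there.

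When private locations are scarce, some are promised to two agents, and the loser takes the location that the winner vacates. Profiles in which too many agents claim the same locations certify that the optimum is large, and a separate alarm rule handles them.

\subsection{Related Work}

Feldman, Fiat and Golomb~\cite{FFG} studied one facility with candidate locations. The two-facility model was studied on the line in~\cite{KVZ} and on general metric spaces in~\cite{KV}, from which we take the idea of distance-dependent withholding.

Assignment instances are the unit-capacity case of the facility assignment problem of Caragiannis et al.~\cite{CFFHT}. They showed that serial dictatorship has ratio $2^k-1$, as was known for greedy online matching~\cite{KP}, and that a random order gives ratio at most $k$. For mechanisms that see only rankings, the lower bound $2^k-1$ was extended to deferred acceptance by Anari, Charikar and Ramakrishnan~\cite{ACR}, and to all deterministic truthful Pareto optimal mechanisms by Charikar et al.~\cite{CHHHR}. Our mechanism uses distances and is not Pareto optimal. It does not settle the question for mechanisms that see only rankings.

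Our choice of gates is a hat-guessing argument in the spirit of the flow-based derandomization of auctions by Aggarwal et al.~\cite{AFGHIS}. We allocate private locations using the local lemma for permutations~\cite{ES,HS}. Tracking errors along alternating paths is standard in online matching~\cite{KP}.

\section{Preliminaries}

There are $n$ agents, facilities $F_1,\dots,F_k$, and a finite set $C$ of at least $k$ candidate locations in a known metric space $(X,d)$. Agent $i$ has a private position $x_i\in X$ and a public non-empty set of approved facilities. A solution $\mathbf w$ places the facilities at distinct locations $w_1,\dots,w_k\in C$. The cost of an agent is the sum of her distances to the facilities she approves. The social cost $\SC$ is the sum of these costs, and the max cost $\MC$ is their maximum.

A mechanism is \emph{strategyproof} if no agent can lower her cost by misreporting. Its \emph{approximation ratio} is the worst-case ratio of its objective value to the optimum. An instance is \emph{singleton} if every agent approves one facility. It is an \emph{assignment instance} if $n=k$ and agent $i$ approves only $F_i$.

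Ties between locations follow a fixed order. We describe mechanisms by \emph{menus}: each agent is offered a set of locations that does not depend on her own report, and \emph{picks} the closest one. Such a mechanism is strategyproof. What must be proved is that the picks are distinct.

Let $\opt(A,E)$ be the minimum total cost of matching agents $A$ to distinct locations in $E$.

\begin{lemma}\label{lem:removal}
If agents $A'\subseteq A$ are matched to locations $E'\subseteq E$ at total cost $W$, then $\opt(A\setminus A',E\setminus E')\le\opt(A,E)+W$.
\end{lemma}
\begin{proof}
Let $o$ be an optimal matching. For $i\notin A'$, start at $o_i$. While the current location is assigned to some $j\in A'$, move to $o_j$. These walks are disjoint and end in $E\setminus E'$. Match each $i$ to the end of her walk and apply the triangle inequality.
\end{proof}

\section{Assignment Instances}

We use the parameters
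\begin{gather*}
q=\max\{2,\lceil k^{1/17}\rceil\},\qquad b=q^5,\qquad H=400q^4,\qquad T=q^{16},\\
J=b^3+2H+2,\qquad \Gamma=10^{2H+1},\qquad \varepsilon=4^{-b}/(100b).
\end{gather*}
Agents are served by index, in rounds of at most $b$. Until Section~\ref{sec:mech}, ``agents'' means the agents of one round.

\subsection{Two Selection Lemmas}

A \emph{labeling} gives each agent one of finitely many labels, some of which are called \emph{rings}. A \emph{view} consists of an agent and a labeling of the other agents.

\begin{lemma}[Gates]\label{lem:gates}
Consider any collection of views, each with at most $u$ agents in rings and each with a list of at least $\sqrt u+1$ rings. One can choose a \emph{gate} from every list so that, in every labeling, each ring contains at most one agent whose gate is that ring.
\end{lemma}
\begin{proof}
Form a bipartite graph between views and pairs (labeling, ring). For a view of $i$ and a listed ring $a$ containing $n_a$ other agents, extend the view by placing $i$ in $a$. Join the view to the pair formed by this labeling and $a$, with weight $1/(n_a+1)$.

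That pair has at most $n_a+1$ edges, all of this weight, so its total weight is at most $1$. By Cauchy--Schwarz, a view with $L$ listed rings has total weight at least $L^2/(u+L)\ge1$. Hall's condition follows. A matching that covers all views gives the gates.
\end{proof}

Next, fix a \emph{pool} of $P$ symbols. Consider the pairs $(A,U)$ of disjoint sets of agents with $|A|\le P$ and $|U|\le u$. A \emph{ticket system} gives each pair an injection $\delta_{A,U}$ from $A$ to the pool. For pairs with $|A|<P$, and only for those, we define:
\begin{itemize}
\item The \emph{ticket} of $j\in U$ is $\delta_{A+j,U-j}(j)$.
\item Agent $j\in U$ \emph{evicts} $i\in A$ if her ticket equals $\delta_{A,U}(i)$.
\item Agent $i\in U$ is a \emph{wanderer} if she is evicted in $(A+i,U-i)$. The agent who evicts her there is her \emph{host}.
\end{itemize}
The system is \emph{good} if every pair satisfies:
\begin{enumerate}[label=(T\arabic*)]
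\item The tickets are distinct.
\item There is at most one wanderer.
\item Neither the wanderer nor her host evicts anybody.
\end{enumerate}

We use the following form of the local lemma~\cite{ES,HS}. Take independent uniformly random permutations, and events that each prescribe some of their values. Two events \emph{overlap} if they involve a common argument or a common image of the same permutation. If every event has probability at most $p$ and overlaps at most $D$ events, itself included, and $\mathrm e pD\le1$, then all events can be avoided. This also covers random injections, which are restrictions of random permutations.

\begin{lemma}[Tickets]\label{lem:tickets}
If $P\ge100u^2$, then a good ticket system exists.
\end{lemma}
\begin{proof}
We choose the injections in increasing order of $s=|U|$. Suppose that those with $|U|<s$ are fixed, and that (T1) and (T2) hold whenever $|U|\le s$. For each pair with $|U|=s$, independently choose a uniformly random injection that avoids the tickets of the wanderer and her host. This is possible because a wanderer can exist only if $|A|+1<P$. It ensures (T3).

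If $s<u$, we must also secure (T1) and (T2) for pairs with $|U|=s+1$ and $|A|<P$. For distinct $i,j\in U$, call the event
\[
\delta_{A+i,U-i}(i)=y\quad\text{and}\quad\delta_{A+j,U-j}(j)=y'
\]
bad if $y=y'$, or if $y$ is a ticket in $(A+i,U-i)$ and $y'$ is a ticket in $(A+j,U-j)$. Its probability is at most $(P-2)^{-2}$.

An argument of one injection occurs in at most $u(P+u^2)$ bad events. An image of one injection occurs in at most $Pu(u+1)$. So we may take $D=8Pu^2$, and $\mathrm e D/(P-2)^2<1$. Hence all bad events can be avoided.
\end{proof}

\subsection{The State}

The mechanism maintains the set $\F$ of free locations. It also maintains an auxiliary matching of the agents already served, and we call the locations $\Src$ unused by this matching \emph{sources}. Informally, future agents are expected near sources. A bijection $h:\Src\to\F$ records which free location stands in for each source.

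The state further contains a scale $\rho$ and a set $Z\subseteq C$ of \emph{sites}. Put
\[
\eta=4^{-2T}\rho,\qquad R=10^J\rho,\qquad \Delta(x)=d(x,Z),
\]
where the distance to the empty set is infinite. A set $Q\subseteq\Src\cup\F$ is \emph{isolated} if its distance to the rest of $\Src\cup\F$ exceeds $3\diam Q$. Our \emph{invariant} is that every source $f$ satisfies at least one of the following:
\begin{enumerate}[label=(I\arabic*)]
\item $d(f,h(f))\le\eta$.
\item $f$ and $h(f)$ lie in a common isolated set of diameter at most $\rho$.
\item $d(f,h(f))\le\rho$ and $\Delta(f)\le\rho$.
\end{enumerate}
In all cases, $d(f,h(f))\le\rho$. Increasing $\rho$ preserves the invariant.

Each site is created with a \emph{stock} of $T$ locations. It is \emph{live} while at least $2b$ of them are free, and \emph{exhausted} afterwards. Before each round, a \emph{cleanup} applies the following operations, in a fixed order, until none applies.
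\begin{itemize}
\item \textbf{Create.} If $z\in C$ has $\Delta(z)>10\rho$ and at least $T$ free locations within distance $3\rho$, make it a site, with $T$ of these as its stock.
\item \textbf{Merge.} If an exhausted site is within $3R$ of another site, delete it and set $\rho\leftarrow4R$.
\item \textbf{Retire.} If an exhausted site has no free location at distance in $(10^j\rho,10^{j+1}\rho]$, for some $1\le j<J$, delete it and set $\rho\leftarrow4R$.
\end{itemize}

\begin{lemma}\label{lem:cleanup}
Cleanup terminates and preserves the invariant. At most $2k/T$ sites are ever deleted.
\end{lemma}
\begin{proof}
The scale never decreases, so a stock stays within $3\rho$ of its site. Hence the stocks of coexisting sites are disjoint. Exhausting a site takes at least $T/2$ agents, which bounds the deletions. Between deletions there are at most $|C|$ creations.

Creating and merging clearly preserve the invariant. Suppose that $z$ retires with index $j$. No point of $\Src\cup\F$ has distance from $z$ in $((10^j+1)\rho,(10^{j+1}-1)\rho]$. The points inside this gap therefore form an isolated set of diameter at most $4R$. Every source that satisfied (I3) through $z$ now satisfies (I2).
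\end{proof}

\noindent\textbf{Cells and levels.}
A \emph{cell} is a set $Q\subseteq\Src\cup\F$ of diameter at most $\rho$ whose distance to the rest exceeds $3\max\{\diam Q,\eta\}$. Intersecting cells are nested. An agent within $\eta$ of a cell strictly prefers its free locations to all others.

After cleanup, every point $y\in\Src\cup\F$ with $\Delta(y)>10\rho$ lies in a cell. To see this, start from $\{y\}$ and add a nearest outside point until the set is a cell. After $s\le2T$ steps, the diameter is at most $4^s\eta\le\rho$. Since no site can be created at $y$, fewer than $T$ free locations and fewer than $T$ sources lie within $\rho$ of $y$. So the process stops in time.

Partition $\Src\cup\F$ into \emph{pieces}: the maximal cells, and the remaining points as singletons. From now on, ``cell'' means a maximal cell. If $Z\ne\varnothing$, the \emph{level} of a piece $Q$ is the least $\ell\ge0$ with $d(Q,Z)\le10^{\ell+1}\rho$. Pieces of positive level are cells. A point within $\eta$ of a piece of level $\ell$ satisfies
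\begin{equation}\label{eq:level}
\Delta\le1.2\cdot10^{\ell+1}\rho.
\end{equation}

\noindent\textbf{Zones and layouts.}
All live sites together form one \emph{family}, and each exhausted site is a family by itself. Different families are more than $3R$ apart. For each family we define a \emph{zone}, consisting of the pieces around it up to some level below $2H$.

A zone has one or two \emph{layouts}. A layout specifies a \emph{band} of $4L$ consecutive levels, divided into $2L$ \emph{rings} of two levels each. The pieces below the band form its \emph{core}. A layout also has a pool and a good ticket system.

\begin{itemize}
\item \textbf{Abundant zones.} Suppose that the pieces of level below $H$ around the family contain at least $b$ free locations. This always holds for the live family. There is one layout, with band $H,\dots,2H-1$, so $L=H/4$. The zone ends with this band. Set $u=P=b$, and let $\delta_{A,U}$ always give the $i$-th agent the $i$-th symbol. Nobody is evicted, so this system is good.

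For an exhausted site, the symbols are distinct free locations of the core. For the live family, each symbol stands for one free location from every stock, with different symbols using different locations.

\item \textbf{Scarce zones.} Otherwise, the family is an exhausted site. Set $u=q^2$ and $L=q+3$. Levels $H/2,\dots,H-1$ contain at least $q^3+2$ disjoint bands, and at most $b/u=q^3$ of these contain $u$ or more free locations. Choose two that contain fewer. They define the \emph{inner} and \emph{outer} layouts, and the zone ends with the outer band.

Each pool consists of the free locations of the corresponding core. The inner pool also contains one \emph{blank} symbol, which stands for no location. Since the site did not retire, both pools have size at least $H/2-1\ge100u^2$. Lemma~\ref{lem:tickets} supplies the ticket systems.
\end{itemize}

The core of an abundant zone and the inner core of a scarce zone each form one \emph{block}. Every other piece is a cell and forms its own block. By the invariant, $f$ and $h(f)$ always lie in the same block. An agent is \emph{in} a block if she is within $\eta$ of one of its sources; there is at most one such block. We give her the level of a nearest source. A block is \emph{overfilled} if it contains more agents than free locations.

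\subsection{Menus Inside a Zone}

We define the \emph{zone menu} of agent $i$ whenever the other agents overfill no block of the zone. In a scarce zone, she uses the outer layout, unless the others fill its core, in which case she uses the inner layout.

Fix her layout. A \emph{configuration} records, for each agent, whether she is in the core, in a particular higher cell of the zone, or outside the zone. Let $A$ and $U$ be the sets of other agents in the core and in the band. Then $|A|<P$ and $|U|<u$.

\medskip\noindent\textbf{Gate.}
Label the band agents by their rings, and all others by whether they are in the core. Agent $i$ is \emph{senior} if she is evicted in $(A+i,U)$ or is the host in $(A,U+i)$. A senior agent lists the upper $L$ rings. Any other agent lists the lower $L$ rings, but if $(A,U+i)$ has a host, she omits the host's ring and the ring just below it. As $L-2\ge\sqrt u+1$, Lemma~\ref{lem:gates} gives the gates.

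The upper level of her gate is her \emph{cut}. A cell is \emph{open} to her if its level exceeds her cut, or if its level equals her cut and the other agents do not fill it. Otherwise it is \emph{closed}. She is \emph{at her gate} if she is in that ring.

\medskip\noindent\textbf{Home.}
Her \emph{home} is $\delta_{A+i,U}(i)$, with one exception. Suppose that $j$ evicts her in $(A+i,U)$, and consider the configuration with $i$ in the core. If the cell of $j$ is closed to $j$ there, the home of $i$ is instead the seat of $j$ in that configuration.

\medskip\noindent\textbf{Seats.}
Consider a configuration and a cell $K$ above the core, with $c$ free locations.
\begin{itemize}
\item Suppose that $K$ has at most $c$ agents. They form its \emph{queue}. If there are fewer than $c$, if $K$ is on the upper level of a ring, and if an agent on the lower level of that ring is at her gate, add her to the queue. The $s$-th agent of the queue, by index, gets the $s$-th free location of $K$ as her seat in $K$. Finally, if the wanderer's home lies in $K$, make it the host's seat, and give the host's former seat to its previous holder, if any.
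\item Suppose that $K$ has $c+1$ agents. If it is open to all of them, the first $c$ get distinct seats. Otherwise, those to whom it is open get distinct seats that are not the home of any agent in $K$, by a fixed rule.
\end{itemize}

The zone menu of $i$ consists of her home and, for each cell open to her, the seat (if any) that she would get if she were in that cell. It does not depend on her report.

These definitions are not circular. Seats refer to the homes of band agents, and those homes refer to seats in configurations with fewer band agents.

By (T3), an evicting agent is not senior. So a home that is a seat lies in one of the lower $L$ rings and belongs to a senior agent. In particular, \emph{every home lies at least two levels below its owner's cut}.

The last seating rule can also be carried out. If an agent in $K$ has her home in $K$, then she is the wanderer and her host is in $K$. Both are senior, so $K$ is closed to both.

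In the next lemma, each agent picks from her zone menu together with an arbitrary set of free locations outside this zone.

\begin{lemma}\label{lem:zone}
If no block of a zone is overfilled, then its agents pick distinct locations of the zone, each at cost at most $\Gamma\rho$. If exactly one block is overfilled, by one agent, then the agents in that block pick distinct locations.
\end{lemma}
\begin{proof}
Suppose that an agent and her non-blank home both have level at most $\ell$. By~\eqref{eq:level}, her home is within $2.4\cdot10^{\ell+1}\rho$ of her. So her pick lies around the same family and has level at most $\ell+1$. All her options there, other than her home, have level at least her cut. Consequently:
\begin{enumerate}[label=(\roman*)]
\item An agent with a seat in her own open cell picks that seat.
\item An agent with a non-blank home, in the core or in a ring below her gate, picks her home.
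\item An agent with a non-blank home who is at her gate picks her home, or a location whose level is at least her cut and at most one more than her own.
\end{enumerate}

Fix a layout and a configuration with no overfilled cell above the core. Now let $A$ and $U$ denote all agents in the core and in the band. If $|A|=P$, nobody is evicted, so the core agents have distinct symbols as homes.

If $|A|<P$ and the pool has no blank, we claim that all agents of $A\cup U$ pick distinct locations. There are three kinds of picks.
\begin{itemize}
\item \emph{Pool symbols.} A symbol is assigned by $\delta_{A,U}$ to at most one core agent $i$, and is the ticket of at most one band agent $j$. If both exist, then $j$ evicts $i$. Either the cell of $j$ is open and she picks her seat, or it is closed and the home of $i$ moves to that seat.
\item \emph{Seats of agents in their own cells.} The seat of $j$ is picked by $j$ if her cell is open to her. It is the home of an agent she evicts only if her cell is closed. It is the wanderer's home only if $j$ is the host and lies in a lower ring. Then her cell is closed, since she is senior, and she evicts nobody by (T3).
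\item \emph{Seats in other cells.} Only an agent at her gate, on its lower level, can pick one. She is the only such agent in her ring, and by (iii) she picks in an unfilled cell $K$ on its upper level. Moving her into $K$ changes neither the ring labels nor the queue of $K$. By the choice of lists, the wanderer's home is not in this ring. So she picks her seat in the actual queue of $K$, which is nobody else's seat.
\end{itemize}

This proves the first statement when all agents use the same layout. The remaining case is a scarce zone whose outer core is exactly full. Its core agents use the outer layout and pick distinct pool locations. The agents of the outer band use the inner layout, in which their cells are open, and pick distinct seats. In all cases, the cost bound follows from~\eqref{eq:level}.

For the second statement, note that all agents of the overfilled block use the same layout. If the block lies in the core of that layout, the preceding analysis gives them distinct homes. They pick these homes, except for a possible holder of the blank, whose menu contains no pool location.

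Otherwise, the block is a cell $K$ above the core. If it is open to all its agents, all but one pick distinct seats in $K$, and the last has no option in $K$.

If not, those to whom $K$ is open pick distinct seats. The others have distinct homes by (T1) and (T2), and none of these homes is one of those seats. They pick their homes, with at most two exceptions: the agent at her gate and the holder of the blank.

Suppose that the agent at her gate has a non-blank home but does not pick it. By (iii), she picks outside $K$, on the upper level of its ring or on the next level. This location is not in the pool, and by the choice of lists it is not the wanderer's home. A different agent who holds the blank and finds $K$ closed has a higher gate, so her menu misses both levels. Finally, if an agent holds the blank, then the layout is the inner one and its core is full, so there is no wanderer. If $K$ is closed to her, her menu therefore contains no other agent's home and no location of $K$.
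\end{proof}

\subsection{The Menus of a Round}

If $Z=\varnothing$, the agents simply pick free locations in turn. Assume from now on that $Z\ne\varnothing$. Agents and free locations in no zone are called \emph{exterior}.

The \emph{serial procedure}, on a given set of agents and locations, processes the agents by index. Each reserves her closest unreserved location, provided it is within $\Delta(x_i)+R$ of her. Its \emph{offer} to any agent $i$ is the set of locations not reserved by agents of smaller index.

Call $i$ \emph{far} if $\Delta(x_i)>R/\varepsilon$. Her \emph{admissible} locations are then the free locations within $\varepsilon\Delta(x_i)$ of her. For any other agent, they are the free locations of her block, and there are none if she is in no block. A set of agents is \emph{calm} if they can be matched to distinct admissible locations.

Calm sets are the independent sets of a transversal matroid, and minimal non-calm sets are its \emph{circuits}. The \emph{radius} of a circuit is the maximum of $R/\varepsilon$ and the values $\Delta(x_i)$ of its members. Let $r_i$ be the largest radius of a circuit not containing $i$, or $0$ if there is none.

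\begin{itemize}
\item If $r_i=0$, agent $i$ receives her \textbf{regular menu}. It is the union of all her zone menus and her offer in the serial procedure on exterior agents and exterior locations.
\item If $r_i>0$, she receives her \textbf{alarm menu}. It consists of one \emph{refuge} per site and her offer in the serial procedure on all agents and the free locations with $\Delta>3r_i$.
\end{itemize}

At a live site, the refuges are $b$ free stock locations not used by the pool, one per agent. An exhausted site has at least $b^3$ exterior locations within distance $R$, since it did not retire. Split these into one list of size $b^2$ per agent. Her refuge is the first location on her list that is not among the $b$ closest exterior locations of any other agent.

Neither menu depends on her report. Both contain a location within $R$ of every site, so
\begin{equation}\label{eq:cap}
\text{the cost of agent $i$ is at most }\Delta(x_i)+R.
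\end{equation}

\begin{lemma}\label{lem:exterior}
Run the exterior serial procedure for a calm set of agents. Every exterior agent reserves a location, and strictly prefers it to all zone locations.
\end{lemma}
\begin{proof}
First ignore the distance condition on reservations. Let $\phi_i=\max\{\Delta(x_i),R/\varepsilon\}$. By calmness, the exterior agents can be matched to distinct exterior locations, each within $\varepsilon\phi_i$ of her agent $i$. When $i$ reserves the location matched to a later agent $j$, rematch $j$ to the location previously matched to $i$.

If the current lengths are at most $\gamma\phi$, with $\gamma\le1/5$, then $d(x_i,x_j)\le\gamma(\phi_i+\phi_j)$, and thus $\phi_i\le1.5\phi_j$. The new length is at most $4\gamma\phi_j$. Hence every agent $i$ reserves within $4^b\varepsilon\phi_i=\phi_i/(100b)$.

Call an agent \emph{loose} once she is far or is matched outside her cell. An agent who is not loose reserves in her own cell. So an agent can become loose only through an earlier loose agent, at distance at most $3R/(100b\varepsilon)$. All loose agents therefore have $\Delta>R/(2\varepsilon)$. Their distance to any zone is at least $\phi_i/2-R>\phi_i/(100b)$. The other agents prefer their own cells. In both cases, the distance condition holds.
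\end{proof}

\begin{lemma}\label{lem:distinct}
At every profile, the agents of a round pick distinct locations.
\end{lemma}
\begin{proof}
If the whole set is calm, apply Lemmas~\ref{lem:zone} and~\ref{lem:exterior}. Otherwise, let $r$ be the largest radius of a circuit, and call $i$ \emph{critical} if $r_i<r$. Agents with the same positive value $r_i$ pick distinct locations, because each picks her own reservation or her own refuge. This covers any two non-critical agents.

We claim that all critical agents have the same value $r_i$. They belong to every circuit of radius $r$; let $K$ be one. Suppose that a circuit $K'$ contains a critical agent $j$ but not a critical agent $i$. Its radius is less than $r$, so some $a\in K\setminus K'$ has $\Delta(x_a)=r$. Strong circuit elimination~\cite{Oxley} gives a circuit inside $(K\cup K')-j$ that contains $a$. This contradicts the criticality of $j$. Hence the critical agents lie in exactly the same circuits, which proves the claim.

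If their common value is positive, their picks are distinct. If it is zero, they form the unique circuit. That circuit either consists of the agents of one zone block, where Lemma~\ref{lem:zone} applies, or consists of exterior agents. In the latter case, removing its last member leaves a calm set. By Lemma~\ref{lem:exterior}, the earlier members pick their reservations, and these are not offered to the last member.

Finally, compare a critical agent with a non-critical one. The critical agent has $\Delta\le r$, so by~\eqref{eq:cap} her pick has $\Delta\le2r+R\le3r$. It is therefore not the reservation of the non-critical agent. Nor is it her refuge. A pick from an alarm menu is the picker's own refuge or has $\Delta>R$. A pick from a regular menu is in a zone menu or among the picker's $b$ closest exterior locations, and refuges avoid both.
\end{proof}

\subsection{The Mechanism}\label{sec:mech}

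Mechanism~\ref{mech} combines these parts. We call a round \emph{quiet} if its auxiliary matching has cost $e\le\eta$.

\begin{algorithm}[t]
\caption{\Mech{Gated-Menus}}\label{mech}
$\F\leftarrow C$; $\Src\leftarrow C$; $h\leftarrow$ identity; $Z\leftarrow\varnothing$; $\rho\leftarrow0$\;
\ForEach{round of at most $b$ agents}{
Perform cleanup and construct the menus\;
Give each agent $i$ her pick $w_i$, and let $c$ be the largest cost in the round\;
Match these agents to distinct sources $f_i$ at minimum total cost $e$\;
Remove the $w_i$ from $\F$ and the $f_i$ from $\Src$\;
For each remaining source $f$, while $h(f)=w_i$ for some $i$, set $h(f)\leftarrow h(f_i)$\;
\eIf{$e\le\eta$}{$\rho\leftarrow3b\Gamma\rho$\;}{$\rho\leftarrow4^{2T}(b+1)(\rho+e+c)$\;}
}
\end{algorithm}

\begin{theorem}\label{thm:sp}
\Mech{Gated-Menus} is feasible and strategyproof on assignment instances.
\end{theorem}
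\begin{proof}
The state depends only on earlier rounds, so no agent affects her own menu. By Lemma~\ref{lem:distinct}, it remains to show that a round preserves the invariant. The update of $h$ follows disjoint alternating paths. It yields a bijection with
\[
d(f,h(f))\le\rho+b(c+e+\rho).
\]
After a round that is not quiet, this is at most the new $\eta$, so (I1) holds.

In a quiet round, $h(f_i)$ is admissible for each agent $i$, so the agents are calm whenever $Z\ne\varnothing$. Each exterior agent is within $\eta$ of her own source, and cells have as many free locations as sources. So she picks in her own cell. This also holds for all agents when $Z=\varnothing$. The remaining sources of these cells satisfy (I2).

Zone agents pick in their own zones, at cost at most $\Gamma\rho$. A remaining source in a zone has $\Delta\le\Gamma\rho$, and is within $3b\Gamma\rho$ of its new partner. It therefore satisfies (I3) at the new scale.
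\end{proof}

We next bound the cost of a single round.

\begin{lemma}\label{lem:round}
In every round, $c\le2^{O(T)}(\rho+e)$.
\end{lemma}
\begin{proof}
Each agent $i$ is within $e+\rho$ of $h(f_i)$. If $Z=\varnothing$, repeated use of Lemma~\ref{lem:removal} gives $c\le2^bb(e+\rho)$. Otherwise, let $r$ be the largest radius of a circuit, or $R/\varepsilon$ if there is none.

We claim that $r\le2(R+e+\rho)/\varepsilon$. Suppose not, and take a circuit with a member at $\Delta=r$. By minimality, its members are connected through common admissible locations. The admissible locations of agents who are not far have $\Delta\le R/\varepsilon+2\rho$. Starting from that member, each link therefore leads to a far agent and multiplies $\Delta$ by at least $1-2\varepsilon$. All members thus have $\Delta\ge0.9r$. Then $h(f_i)$ is admissible for every member $i$, a contradiction.

Let $B=3r+R+e+\rho$. By~\eqref{eq:cap}, critical agents and zone agents have cost at most $B$. All other agents receive offers from one serial procedure, whose locations include every free location with $\Delta>3r$.

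Initially, each participant $i$ in that procedure has a \emph{certificate} of size $B$: either an unreserved location of her own within distance $B$, namely $h(f_i)$, or the inequality $\Delta(x_i)+R\le B$. A certificate of size $B'$ bounds both her cost and the distance to her reservation by $B'$. If she reserves the location certifying a later agent, the two are within $2B'$ of each other. The later agent then inherits her certificate, with size $3B'$.

Hence $c\le3^bB$. The lemma follows because $R=10^J\rho$, and $J$, $b$ and $\log(1/\varepsilon)$ are all $O(T)$.
\end{proof}

\begin{theorem}\label{thm:main}
On assignment instances in any metric space, \Mech{Gated-Menus} has approximation ratio $2^{O(k^{16/17})}$ for both the social cost and the max cost.
\end{theorem}
\begin{proof}
Let $\opt$ be the optimal social cost. There are at most $q^{12}$ rounds. In each, $e$ is at most the optimal cost of matching all unserved agents to sources. By Lemma~\ref{lem:removal}, that optimum at most doubles per round. Thus $e\le2^{q^{12}}\opt$ throughout.

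The scale is $0$ until the first round that is not quiet. In any such round, $\rho<4^{2T}e$, so by Lemma~\ref{lem:round} the new scale is at most $2^{O(T)}e$. Until the next such round, the scale grows in only two ways:
\begin{itemize}
\item Each of at most $q^{12}$ quiet rounds multiplies it by $3b\Gamma=2^{O(q^4)}$.
\item Each of at most $2k/T\le2q$ deletions multiplies it by $4\cdot10^J=2^{O(q^{15})}$.
\end{itemize}
Therefore $\rho\le2^{O(q^{16})}\opt$ at all times. By Lemma~\ref{lem:round}, the social cost is at most $2^{O(q^{16})}\opt$. The two objectives differ by a factor of at most $k$, so the bound also holds for the max cost.
\end{proof}

\subsection{A Lower Bound for Non-Bossy Mechanisms}

A mechanism for assignment instances is \emph{non-bossy}~\cite{SS} if an agent who changes her report without changing her own location changes nobody else's. The next theorem shows that our mechanism must violate this condition. It combines the cascade of~\cite{KP,CFFHT} with the standard device of starting from identical preferences~\cite{Svensson}.

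\begin{theorem}\label{thm:nonbossy}
On assignment instances in general metric spaces, every deterministic non-bossy strategyproof mechanism has approximation ratio at least $2^k-1$, for either objective.
\end{theorem}
\begin{proof}
Fix $\xi>0$. For the social cost, take locations $c_j=2^j$ for $j<k$ and $c_k=-\xi$, and points $y_j=2^{j-1}$ on the line. Add a point $v$ that ranks $c_1\succ\dots\succ c_k$; any finite metric space has such an extension~\cite[Lemma 4.2]{KV}. Place all agents at $v$, and number them so that agent $j$ receives $c_j$.

Move the agents one at a time from $v$ to $y_j$. Agent $j$ cannot obtain any of $c_1,\dots,c_{j-1}$, since she would then misreport at $v$. Among the remaining locations, $c_j$ is uniquely closest to $y_j$, so she keeps it. By non-bossiness, the solution never changes. Its final social cost is $2^k-1+\xi$, while the optimum is at most $1+\xi$.

For the max cost, use $c_j=2^{j+1}-2$ for $j<k$, $c_k=-\xi$, and $y_j=2^j-1$. The same argument leaves agent $k$ with cost $2^k-1+\xi$, while the optimum is at most $1+\xi$. Let $\xi\to0$.
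\end{proof}

\section{Several Agents per Facility}

Let $\alpha=2^{O(k^{16/17})}$ bound the social cost ratio of \Mech{Gated-Menus} on at most $k$ agents. Facilities that nobody approves are placed last, at arbitrary free locations.

\subsection{The Line}

\begin{theorem}
For singleton instances on the line, there is a deterministic strategyproof mechanism with approximation ratio $2^{O(k^{16/17})}$ for the social cost.
\end{theorem}
\begin{proof}
Represent each approved facility $F_j$ by the left median $\mu_j$ of its $n_j$ supporters. Put $Q=\alpha+1$, and assign $F_j$ to class $s\ge0$ if $n/Q^{s+1}<n_j\le n/Q^s$. Run \Mech{Gated-Menus} on the medians of each class in turn, in increasing order of $s$, using the locations still free.

Each facility is placed at the location closest to its median, in a menu independent of its supporters' reports. A supporter can only move the median away from herself, so the mechanism is strategyproof, as for one facility~\cite{FFG}.

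Let $\mathbf o$ be optimal. Let $O_s$ and $W_s$ be the sums of $d(\mu_j,o_j)$ and $d(\mu_j,w_j)$ over class $s$, and let $Y_s=\sum_{t\le s}(O_t+W_t)$. Lemma~\ref{lem:removal} gives $Y_s\le Q(Y_{s-1}+O_s)$. Hence
\[
\frac{n}{Q^s}W_s\le Q^2\sum_{t\le s}\frac{n}{Q^{t+1}}O_t
\le Q^2\sum_jn_jd(\mu_j,o_j)\le2Q^2\SC(\mathbf o).
\]
The last step holds because at least half the supporters of $F_j$ are at least as far from $o_j$ as $\mu_j$ is. At most $k$ classes are non-empty, and the total distance of the agents to their medians is at most $\SC(\mathbf o)$. The ratio is therefore at most $1+2kQ^2$.
\end{proof}

\subsection{General Metric Spaces}

Join two facilities if some agent approves both. Let $g\le k/2$ be the number of connected components with at least two facilities. Singleton instances have $g=0$.

\begin{theorem}
On general metric spaces, there is a deterministic strategyproof mechanism with approximation ratio $2^{g+O(k^{16/17})}$ for the max cost and $n\,2^{g+O(k^{16/17})}$ for the social cost.
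\end{theorem}
\begin{proof}
Fix one supporter of each approved component as its representative. First process the $g$ large components in a fixed order. A component of size $s$ takes the $s$ free locations closest to its representative, and the facilities she approves get the closest of these. Then run \Mech{Gated-Menus} on the remaining representatives. Each representative obtains her best outcome from a set that she cannot influence, and all other reports are ignored. So the mechanism is strategyproof.

Let $\mathbf o$ have optimal max cost $M$. Create one virtual agent per approved facility, positioned at its representative. Adjacent facilities are within $M$ of each other in $\mathbf o$. So the virtual agent of $F_j$ is within $kM$ of $o_j$, and their total cost under $\mathbf o$ is at most $k^2M$.

Each large component costs at most the optimum of the remaining virtual agents. By Lemma~\ref{lem:removal}, it at most doubles that optimum. The total virtual cost is thus at most $2^g(\alpha+1)k^2M$. Every real agent then has cost at most
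\[
M+\sum_{j\text{ approved}}d(o_j,w_j)\le\bigl(1+k^2+2^g(\alpha+1)k^2\bigr)M.
\]
The social cost bound follows because $M$ is at most the optimal social cost.
\end{proof}

\section{Conclusion}

Withholding free locations does not improve the optimal deterministic ratio for two facilities on general metric spaces. For many facilities and singleton preferences, it turns an exponential dependence on $k$ into a subexponential one. We have not optimized the exponent $16/17$, and the gate and ticket tables have exponential size.

The main open question is whether a deterministic strategyproof mechanism can achieve a ratio polynomial in $k$. It also remains open whether a subexponential ratio is possible with arbitrary overlapping approvals, or when the mechanism sees only rankings.

\end{document}
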